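# The Stationary Designs of a Clamped Plate Subject to an Eigenvalue Inequality Constraint: A Continuum of Critical Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimum weight design of a smoothly bounded, clamped Kirchhoff plate with Poisson ratio $|\nu|<1/2$. The thickness and the fundamental frequency are bounded below, and the thinnest plate is infeasible. We determine the weak* closure, and the set of weights, of the stationary designs whose fundamental frequency is simple. These weights form an open set which contains an interval adjoining the infimum. For a circular plate, every number above the infimum is the weight of uncountably many stationary designs. When a sufficiently large upper bound on the thickness is added, any given compact set of these weights is attained by strict local minimizers in $L^\infty$.

## 1. Introduction

A descent method for structural design stops when a first order optimality test is met, and its user would like to conclude that little weight remains to be saved. Wardi and Polak [W1] constructed such a method for eigenvalue constrained problems with thickness distributions in $L^\infty$. They gave the details for a beam, taken as representative of strings, beams, membranes and plates, and showed that accumulation points of the iterates are stationary. Since accumulation points need not exist, they also stated a version for sequences, in the framework of [P2]. They left open how good a stationary design is. We take up this question for the plate.

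Plates are known to be troublesome. Olhoff computed stationary designs [O1] and pointed out local optima and the formation of stiffeners [O2]. Lurie and Cherkaev [L1] showed that stationary designs can violate stronger necessary conditions. Cheng and Olhoff [C1] found numerical solutions which depend on the mesh. Without an upper bound on the thickness, tall thin ribs prevent the infimum from being attained [R1]; relaxed formulations are treated in [L2, K3]. More recent work includes an existence theory for the opposite problem of minimizing the eigenvalue [D2], and a finite element analysis of regularized topology optimization in which local minimizers are assumed to be isolated [P1]. We know of no description of the set of stationary plates, and of no earlier example in which their weights fill an interval.

This paper gives such a description for smoothly bounded clamped plates with $|\nu|<1/2$, when the thinnest plate is infeasible.

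(i) The weak* closure and the weights of the stationary designs with a simple lowest eigenvalue are characterized by two explicit inequalities, which involve no differential equation (Theorem 4.1).

(ii) These weights always contain an interval adjoining the infimum. For a circular plate they comprise *all* numbers above the infimum. The same is true of any plate once the eigenvalue bound exceeds the lowest eigenvalue of the thinnest plate on an inscribed disc (Theorem 4.2).

(iii) Let $I$ be a compact set of these weights. For every sufficiently large upper bound on the thickness, each $w\in I$ is the weight of uncountably many strict local minimizers in $L^\infty$ (Theorem 4.3).

Thus, for a circular plate, passing the test of [W1] says nothing about the weight of a design, except that it exceeds the infimum.

The proof is by convex integration. Müller and Šverák [M2] used this method to produce irregular critical points of variational integrals, and Kristensen and Taheri [K4] showed that these can be weak local minimizers. We use its Baire category form [D1, K1, D3], together with the lamination scheme of [K2]. Two further ingredients are needed. One is a system of fully stressed ribs of a single height which can carry a prescribed moment. The other is a device which makes the constructed mode the *lowest* one. It is related in spirit to the unimode materials of [M1].

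## 2. Formulation of the Design Problem

Let $\Omega\subset\mathbb R^2$ be bounded, open and connected, with $C^\infty$ boundary, and let $V\triangleq W_0^{2,2}(\Omega)$. Integrals are over $\Omega$. Let $\mathbb S$ be the space of symmetric $2\times2$ matrices, with inner product $K:M=\operatorname{tr}(KM)$, Euclidean norm $|K|$ and operator norm $\|K\|$. For a fixed $\nu$ with $|\nu|<1/2$, let

$$DK\triangleq(1-\nu)K+\nu(\operatorname{tr}K)I,\qquad q(K)\triangleq DK:K. \tag{2.1}$$

We choose units in which the least admissible thickness is 1, so that the designs form the set $L_+^\infty\triangleq\{h\in L^\infty(\Omega)\mid h\ge1\}$. The eigenvalue problem of the plate is

$$\int h^3D\nabla^2y:\nabla^2v=\lambda\int hyv\qquad\forall v\in V, \tag{2.2}$$

and $\lambda^1(h)$ is its lowest eigenvalue. With $f(h)\triangleq\int h$, the problem of [W1] and its version with an upper bound are

$$P:\quad\min\{f(h)\mid h\in L_+^\infty,\ \lambda^1(h)\ge\bar\lambda\},$$

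$$P_H:\quad\min\{f(h)\mid h\in L_+^\infty,\ h\le H,\ \lambda^1(h)\ge\bar\lambda\}.$$

**Assumption 2.1:** Throughout, $\bar\lambda>\lambda^1(1)$. Otherwise $h\equiv1$ is optimal. □

For an eigenfunction $y$ of $\lambda^1(h)$ with $\int hy^2=1$, let $\xi_h^y\triangleq3h^2q(\nabla^2y)-\lambda^1(h)y^2$. Let $F(h)\triangleq\{g\mid\|g\|_\infty\le1,\ h+g\ge1\}$ and

$$\theta(h)\triangleq\inf_{g\in F(h)}\max\Big\{\int g,\ \max_y\Big(-\int\xi_h^y\,g\Big)\Big\}\le0. \tag{2.3}$$

**Definition 2.1:** A design $h$ is *stationary* if $\lambda^1(h)=\bar\lambda$ and $\theta(h)=0$. We denote by $\mathcal S$ the set of stationary designs for which $\lambda^1(h)$ is simple. □

Algorithm 4.1 of [W1] stops at a stationary design. More generally, at feasible designs its optimality function satisfies

$$\varepsilon(h)\le\max\{\lambda^1(h)-\bar\lambda,\ -\theta(h)\}. \tag{2.4}$$

Given $c>0$ and $y\in V$, we always write

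$$\gamma\triangleq(c+\bar\lambda y^2)/3. \tag{2.5}$$

The next result is the usual multiplier rule. It is proved in the Appendix.

**Proposition 2.1:** Let $\lambda^1(h)=\bar\lambda$ be simple, with eigenfunction $y$. Then $h\in\mathcal S$ if and only if, for some $c>0$,

$$h^2q(\nabla^2y)\le\gamma\ \text{ a.e., with equality a.e. on }\{h>1\}. \tag{2.6}$$ □

**Definition 2.2:** A design $h\in\mathcal S$ is *locked at height $H$* if it takes only the values 1 and $H$ and, for some $r<1$, $q(\nabla^2y)\le r\gamma$ a.e. on $\{h=1\}$. □

## 3. Laminates and Weak Limits: A Summary

The material in this section is standard; see [T1, K2, K1, D3]. For a unit vector $n$ we write $t=n^\perp$ for its rotation through $\pi/2$, and $K_{nn},K_{tn},K_{tt}$ for the components of $K$ in this frame. The symmetrized tensor product is denoted by $\odot$.

A *state* is a point $z=(K,M,m)\in\mathbb S\times\mathbb S\times\mathbb R$, consisting of a curvature, a bending moment and a thickness.

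**Definition 3.1:** Let $\Lambda_n\triangleq\{(\alpha\,n\otimes n,N,\mu)\mid\alpha,\mu\in\mathbb R,\ N_{nn}=0\}$. A segment of states is *compatible* if its direction lies in some $\Lambda_n$. □

The function

$$E(z)\triangleq M:K-m+1 \tag{3.1}$$

is affine on compatible segments.

**Definition 3.2:** Let $W$ be a bounded open set of states and $T$ a compact one. On $W$ define $F_0\triangleq\operatorname{dist}(\cdot,T)$ and

$$F_{j+1}(z)\triangleq\inf\{\beta F_j(z_1)+(1-\beta)F_j(z_2)\}. \tag{3.2}$$

The infimum is over compatible segments $[z_1,z_2]\subset W$, possibly degenerate, and $\beta\in(0,1)$ with $z=\beta z_1+(1-\beta)z_2$. We say that $W$ *laminates to* $T$ if $F_j\to0$ pointwise on $W$. □

The $F_j$ decrease with $j$. They are upper semicontinuous (u.s.c.), since segments can be translated slightly within $W$. Their limit is u.s.c. and is convex on compatible segments in $W$.

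**Proposition 3.1:**

a) For a smooth vector field $\mathbf u$, $\operatorname{div}\operatorname{div}(\operatorname{cof}\operatorname{sym}\nabla\mathbf u)=0$.

b) Let $\mathbf b$ be a smooth vector field on $\bar\Omega$ and $\sigma$ a smooth periodic function of mean zero. Then there are smooth fields $N_k$ with $\operatorname{div}\operatorname{div}N_k=0$ and, uniformly,

$$N_k=\sigma(kx\cdot n)\,\mathbf b\odot t+O(1/k).$$

Every $N\in\mathbb S$ with $N_{nn}=0$ has the form $\mathbf b\odot t$.

c) Suppose that $M_k\rightharpoonup M$ in $L^2$, that $\operatorname{div}\operatorname{div}M_k$ is bounded in $L^2$, and that $v_k\rightharpoonup v$ in $V$. Then $M_k:\nabla^2v_k\to M:\nabla^2v$ as distributions. □

For b), apply a) to $\mathbf u=k^{-1}\sigma_1(kx\cdot n)\mathbf a$, where $\sigma_1'=\sigma$ and $\mathbf a^\perp=\mathbf b$. For c), expand $M_k:\nabla^2(\phi v_k)$ for a test function $\phi$ and use the compactness of $V\subset W^{1,2}$. The embedding $V\subset C(\bar\Omega)$ is also compact.

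**Proposition 3.2:** A bounded, weakly closed subset $\mathcal X$ of a separable Hilbert space is compact and metrizable in the weak topology. The points at which weak convergence within $\mathcal X$ implies norm convergence form a residual subset of $\mathcal X$. □

This is Baire's theorem, applied to the identity map as a pointwise limit of finite rank projections.

## 4. The Stationary Designs

All the results of this section are proved in the Appendix.

**Definition 4.1:** We denote by $\mathcal A$ the set of $m\in L_+^\infty$, $m\not\equiv1$, for which there exist $y\in V$ and $c>0$ such that

$$q(\nabla^2y)\le\gamma\ \text{ a.e.},\qquad\int\big[q(\nabla^2y)+(m-1)\gamma\big]<\bar\lambda\int my^2. \tag{4.1}$$ □

Here $y$ is only a test function. It is not required to solve any equation.

We call a triple $u=(y,M,m)\in V\times L^2(\Omega;\mathbb S)\times L^2(\Omega)$ *balanced* if $\operatorname{div}\operatorname{div}M=\bar\lambda my$, and *smooth* if its components are $C^\infty$ on $\bar\Omega$. For given $c$, its state is

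$$z_u\triangleq(\gamma^{-1/2}\nabla^2y,\ \gamma^{-1/2}M,\ m).$$

We need two sets of states:

$$U\triangleq\{z\mid m>1,\ q(K)<E(z)<1\}, \tag{4.2}$$

$$T_{H,r}\triangleq\{(K,DK,1)\mid q(K)\le r\}\cup\{(K,H^3DK,H)\mid H^2q(K)=1\}. \tag{4.3}$$

Suppose that $u$ is balanced and $z_u\in T_{H,r}$ a.e., with $r<1$. Then $h=m$ takes only the values 1 and $H$, and (2.6) and (2.2) hold with $\lambda=\bar\lambda$. It does not follow that $\bar\lambda$ is the lowest eigenvalue. That will be ensured by (4.4) below.

**Proposition 4.1:** Let $m\in\mathcal A$ be smooth, with $m>1$ on $\bar\Omega$. Then there exist $c>0$ and a smooth balanced triple $u=(y,M,m)$ such that $z_u(\bar\Omega)\subset U$ and

$$\int\frac{(M:\nabla^2v)^2}{M:\nabla^2y}>\bar\lambda\qquad\forall v\in\mathcal V, \tag{4.4}$$

where $\mathcal V\triangleq\{v\in V\mid\int mv^2=1,\ \int mvy=0,\ \int q(\nabla^2v)\le2\bar\lambda\}$. □

**Proposition 4.2:** For every compact $Z\subset U$ there exist $r<1$ and $H^*$ with the following property. For each $H\ge H^*$, some bounded open set $W\supset Z$ laminates to $T_{H,r}$. □

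**Proposition 4.3:** Suppose that $W$ laminates to $T_{H,r}$. Let $u^0=(y^0,M^0,m^0)$ be smooth and balanced, with $z_{u^0}(\bar\Omega)\subset W$ and $1<m^0<H$. Then every weak neighborhood of $u^0$ contains uncountably many balanced triples $u=(y,M,h)$ with $f(h)=f(m^0)$ and $z_u\in T_{H,r}$ a.e. □

We can now state the main results.

**Theorem 4.1:**

a) $\mathcal S\subset\mathcal A$.

b) Let $m\in\mathcal A$ be smooth, with $m>1$ on $\bar\Omega$. Then there exist $\eta>0$ and $H^*$ such that, for $H\ge H^*$ and $|s-1|\le\eta$, every weak* neighborhood of $sm$ contains uncountably many designs of weight $sf(m)$ which are locked at height $H$.

c) $\mathcal S$ and $\mathcal A$ have the same weak* closure in $L^\infty(\Omega)$. Moreover $f(\mathcal S)=f(\mathcal A)$, this set is open, and each of its points is the weight of uncountably many designs in $\mathcal S$. □

Let $k_0=3.196\ldots$ be the number for which $k_0^4$ is the lowest eigenvalue of the clamped unit disc with $h\equiv1$.

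**Theorem 4.2:**

a) There is a $w^*>|\Omega|$ such that every $m\in L_+^\infty$ with $|\Omega|<f(m)<w^*$ belongs to $\mathcal A$. In particular $(|\Omega|,w^*)\subset f(\mathcal S)$, and the infimum of $P$ is $|\Omega|$.

b) If $\Omega$ contains a disc of radius $R$ and $\bar\lambda>(k_0/R)^4$, then $f(\mathcal S)=(|\Omega|,\infty)$. If $\Omega$ is a disc, this holds for every $\bar\lambda>\lambda^1(1)$.

c) Any given $m\in L_+^\infty$, $m\not\equiv1$, lies in the weak* closure of $\mathcal S$ for all sufficiently large $\bar\lambda$. □

**Theorem 4.3:**

a) If $h$ is locked at height $H$, then there exist $\delta,\kappa>0$ such that

$$f(h')\ge f(h)+\kappa\|h'-h\|_{L^1}$$

for every $h'$ which is feasible for $P_H$ and satisfies $\|h'-h\|_\infty\le\delta$.

b) For every compact $I\subset f(\mathcal S)$ there is an $H^*$ such that, for all $H\ge H^*$, each $w\in I$ is the weight of uncountably many strict local minimizers of $P_H$ in $L^\infty$.

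c) For every $w\in f(\mathcal S)$ there is a sequence of smooth feasible designs $h_i$, bounded in $L^\infty$, with $f(h_i)\to w$, $\lambda^1(h_i)\to\bar\lambda$ and $\theta(h_i)\to0$. □

**Remark:** By (2.4), the sequences in c) satisfy $\varepsilon(h_i)\to0$. This is the optimality condition for sequences used in [W1, Theorem 4.2]. Hence the phenomenon is not removed by admitting only smooth designs and stopping at a positive tolerance. □

## 5. Conclusion

For a clamped plate, stationarity with a simple eigenvalue restricts the local average of the thickness only through (4.1). For a circular plate it admits every weight above the infimum, and the ratio between the weights of two strict local minimizers of $P_H$ is unbounded as $H\to\infty$. These facts do not contradict the convergence theorems of [W1]. They show that a guarantee on the weight must come from something other than stationarity or local optimality in $L^\infty$.

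We have not described the stationary designs with a multiple lowest eigenvalue, and we have not estimated $H^*$. Nor do we claim that a particular algorithm reaches our designs from a typical starting point. Finally, the results concern the cubic Kirchhoff model as it is used in design. Its accuracy for finely ribbed solids is a separate question [K3].

## Appendix A: Proofs

### A1. Proof of Proposition 2.1

Normalize $y$ by $\int hy^2=1$ and write $\xi=\xi_h^y$. Condition (2.6) says that $\xi\le c$, with equality on $\{h>1\}$. If it holds, then $\int\xi g\le c\int g$ for all $g\in F(h)$, and hence $\theta(h)=0$.

Conversely, let $c=\operatorname{ess\,sup}\xi$. It lies in $(0,\infty]$ because $\int h\xi=2\bar\lambda$. The set $\{h>1\}$ has positive measure by Assumption 2.1. Suppose that $\xi=c$ does not hold a.e. on this set. Then there are numbers $0<c_1<c_2$ and $\delta>0$, and sets $A\subset\{h>1+\delta\}$ and $B$ of positive measure, with $\xi\le c_1$ on $A$ and $\xi\ge c_2$ on $B$. For $c_1/c_2<\beta<1$, a small positive multiple $g$ of $\beta1_B/|B|-1_A/|A|$ lies in $F(h)$. It satisfies $\int g<0<\int\xi g$, so $\theta(h)<0$. □

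### A2. Proof of Proposition 4.1

In this subsection $K=\nabla^2y$.

**Fact A2.1:** There exist $c>0$ and $y\in V\cap C^\infty(\bar\Omega)$ such that:

(i) $q(K)<\gamma$ on $\bar\Omega$, and $\int[q(K)+(m-1)\gamma]<\bar\lambda\int my^2<\int m\gamma$;

(ii) $K\ne0$ on $\bar\Omega$, and $K_{12}\neq0$ a.e.;

(iii) $\nabla y$ is not constant on any nondegenerate arc in $\Omega$.

*Proof:* Take $y$ and $c$ from (4.1). Extended by zero, $y$ lies in $W^{2,\infty}(\mathbb R^2)$. Compose it with the short time flow of a smooth field which equals the outer normal on $\partial\Omega$, and then mollify. This gives functions in $C_c^\infty(\Omega)$ which converge to $y$ in $V$. Since $q$ is convex, they satisfy $q\le\gamma+o(1)$ uniformly. After a slight increase of $c$, we obtain a $y_0\in C_c^\infty(\Omega)$ for which both inequalities in (4.1) are strict, the first of them on all of $\bar\Omega$.

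Let $\rho\in C^\infty(\bar\Omega)$ be positive in $\Omega$, with $\rho=0$ and $\nabla\rho\ne0$ on $\partial\Omega$. Put $y=y_0+\rho^2p$, where $p$ is a small polynomial of degree at most 5 which is positive on $\bar\Omega$. The strict inequalities persist, and $K=2p\,\nabla\rho\otimes\nabla\rho\ne0$ on $\partial\Omega$. Almost every such $p$ has the following three properties.

First, $K\ne0$ in $\Omega$. Indeed, $(x,p)\mapsto K(x)\in\mathbb S$ is a submersion. Its zero set has smaller dimension than the space of polynomials, and so projects onto a null set.

Second, $K_{12}\ne0$ a.e. This follows from Fubini's theorem, since $K_{12}(x)$ is a nonconstant affine function of $p$ for each $x\in\Omega$.

Third, (iii) holds. A nondegenerate arc meets three distinct parallel lines of the form $\{x_i=\text{rational}\}$. For points $x^1,x^2,x^3\in\Omega$ on three given such lines, consider

$$(x^1,x^2,x^3,p)\mapsto\big(\nabla y(x^1)-\nabla y(x^2),\ \nabla y(x^1)-\nabla y(x^3)\big)\in\mathbb R^4.$$

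This map is a submersion, because polynomials of degree 5 interpolate values and gradients at three points. Its zero set again projects onto a null set, and there are only countably many triples of lines.

Finally, increase $c$ until $\int[q(K)+(m-1)\gamma]$ is just below $\bar\lambda\int my^2$. The integral $\int m\gamma$ exceeds the first of these by $\int(\gamma-q(K))$, which is positive and grows with $c$. This gives (i). □

**Fact A2.2:** If a distribution $\alpha$ on $\Omega$ satisfies $\operatorname{div}(\alpha\operatorname{cof}K)=0$, then $\alpha$ is constant.

*Proof:* The fields $Y_i=(\operatorname{cof}K)e_i$ are divergence free, so $Y_i\cdot\nabla\alpha=0$ for $i=1,2$. Hence the support $\Sigma$ of $\nabla\alpha$ lies in $\{\det K=0\}$.

Suppose that $x\in\Sigma$. By (ii), some $Y_i(x)\ne0$. In coordinates which straighten $Y_i$ near $x$, the distribution $\alpha$ depends only on the transversal variable. Thus $\Sigma$ contains an arc of the trajectory of $Y_i$ through $x$. Along this arc the derivative of $\nabla y$ is $KY_i=(\det K)e_i=0$, which contradicts (iii). So $\Sigma$ is empty, and $\Omega$ is connected. □

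**Fact A2.3:** There is a smooth $M^0$ such that $u=(y,M^0,m)$ is balanced and $z_u(\bar\Omega)\subset U$.

*Proof:* The second requirement reads

$$q(K)+(m-1)\gamma<M^0:K<m\gamma\quad\text{on }\bar\Omega. \tag{A2.1}$$

By (i), some strict convex combination $G$ of the two bounds has $\int G=\bar\lambda\int my^2$. Let $p\in C^\infty(\bar\Omega)$ solve $\Delta p=\bar\lambda my$. Then $G-pI:K$ has mean zero.

We seek $M^0=pI+\operatorname{cof}\operatorname{sym}\nabla\mathbf u$, which is balanced by Proposition 3.1a). It suffices to show that the functions $\operatorname{cof}K:\nabla\mathbf u$, with $\mathbf u$ smooth, approximate every continuous function of mean zero uniformly. By the Hahn-Banach theorem, we must show that a measure $\alpha$ on $\bar\Omega$ which annihilates all of them is a multiple of Lebesgue measure.

On $\partial\Omega$, with $n$ the normal, we have $\operatorname{cof}K=K_{nn}\,t\otimes t$ and $K_{nn}\ne0$. By the divergence theorem, Lebesgue measure is therefore an annihilator. By Fact A2.2 we may subtract a multiple of it and assume that $\alpha$ is carried by $\partial\Omega$. Then $\int_{\partial\Omega}K_{nn}\,t\cdot\partial_t\mathbf u\,d\alpha=0$ for all $\mathbf u$. So, on each boundary curve, $K_{nn}t\,\alpha$ is a constant vector times arc length. That vector is tangent to a closed curve at every point, and hence is zero. Thus $\alpha=0$. □

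To obtain (4.4), we add to $M^0$ a large self-stress which does almost no work on $y$. Let $t_1=e_2$ and $t_2=e_1$, and put $N_i=(Kt_i)^\perp\odot t_i$. Then

$$N_i:K=0,\qquad N_i:\nabla^2v=(Kt_i)^\perp\cdot\partial_{t_i}\nabla v.$$

We shall use two observations.

(a) No $v\in\mathcal V$ satisfies $N_1:\nabla^2v=N_2:\nabla^2v=0$. Otherwise each column of $\nabla^2v$ would be a multiple of the corresponding column of $K$. Since $K_{12}\ne0$ a.e., the two factors would agree, so that $\nabla^2v=\alpha K$ with $\alpha\in L^2$. By Fact A2.2, $v$ would be a multiple of $y$, which is impossible in $\mathcal V$.

(b) Suppose that $v_k\rightharpoonup v$ in $V$, and that bounded functions $\omega_k(x_i)$ of one variable converge weak* to a constant $\omega$. Then $\omega_kN_i:\nabla^2v_k\rightharpoonup\omega N_i:\nabla^2v$ in $L^2$. To see this, integrate by parts in the direction $t_i$ and use the strong convergence of $\nabla v_k$.

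Note also that $\mathcal V$ is weakly sequentially compact.

**Fact A2.4:** There are smooth functions $\chi_1,\chi_2$ with $\chi_1\chi_2=0$ such that no $v\in\mathcal V$ satisfies $\chi_1N_1:\nabla^2v=\chi_2N_2:\nabla^2v=0$.

*Proof:* Suppose not. Given $\delta>0$, take smooth 1-periodic functions $\omega_1,\omega_2$ with values in $[0,1]$ such that $\omega_1\omega_2=0$, $\omega_1\not\equiv0$ and $\int_0^1(1-\omega_2)^2\le\delta^2$. Let $v_k\in\mathcal V$ satisfy the two equations for $\chi_i=\omega_i(kx_1)$, and let $v^\delta\in\mathcal V$ be a weak limit point. By (b), $N_1:\nabla^2v^\delta=0$. For bounded $\phi$ we have, along a subsequence,

$$\Big|\int\phi N_2:\nabla^2v^\delta\Big|=\lim\Big|\int\phi\,(1-\omega_2(kx_1))N_2:\nabla^2v_k\Big|\le C\delta\|\phi\|_\infty,$$

with $C$ independent of $\delta$. A weak limit point of $v^\delta$ as $\delta\to0$ contradicts (a). □

By Proposition 3.1b) there are smooth fields

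$$M_k=M^0+\sqrt k\sum_{i=1}^2\chi_i\cos(kx_i)N_i+O(k^{-1/2})$$

for which $(y,M_k,m)$ is balanced. Since $M_k:K\to M^0:K$ uniformly, $M_k$ satisfies (A2.1) for large $k$.

Suppose that, for infinitely many $k$, (4.4) fails for $M_k$ at some $v_k\in\mathcal V$. We may assume that $v_k\rightharpoonup v\in\mathcal V$. The functions $M_k:\nabla^2v_k$ are bounded in $L^2$, and $\chi_1\chi_2=0$. Hence $\chi_i\cos(kx_i)N_i:\nabla^2v_k\to0$ in $L^2$ for each $i$. Multiplying by $\cos(kx_i)$ and using (b), we get $\chi_iN_i:\nabla^2v=0$ for $i=1,2$. This contradicts Fact A2.4. So $M=M_k$, with $k$ large, has all the required properties. □

### A3. Proof of Proposition 4.2

We say that a state $z=(K,M,m)$ *lies over* $(K,E(z),m)$. Let

$$\Pi\triangleq\{(K,E,m)\mid a+\max\{q(K),a\}<E<1-a,\ \ m>1+a\},$$

and let $\bar\Pi$ be defined by the corresponding weak inequalities. Let $O$ be the bounded open set of states which lie over $\Pi$ and have $|M|<C$. We fix $a\in(0,1/8)$ and $C>14/\sqrt a$ so that $Z\subset O$, and put

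$$r=1-a/2,\qquad b=\sqrt a/7.$$

**Construction of $W$.** Given $z$, $n$ and $h>0$, there is a unique state $\pi_{h,n}(z)=(K_0,h^3DK_0,h)$ such that $z-\pi_{h,n}(z)\in\Lambda_n$. It is determined by $K_0t=Kt$ and $h^3(DK_0)_{nn}=M_{nn}$, and it satisfies

$$q(K_0)=g_h(z,n)\triangleq h^{-6}M_{nn}^2+(1-\nu^2)K_{tt}^2+2(1-\nu)K_{tn}^2. \tag{A3.1}$$

The derivative of $g_h$ with respect to the angle of $n$ is

$$g_h'(z,n)=4h^{-6}M_{nn}M_{tn}-4(1-\nu^2)K_{tt}K_{tn}+4(1-\nu)K_{tn}(K_{tt}-K_{nn}). \tag{A3.2}$$

We call $\pi_{1,n}(z)$ a *thin exit* for $z$ if $g_1(z,n)<r$. We call $\pi_{H,n}(z)$ a *thick exit* for $z$ if $g_H(z,n)=H^{-2}$ and $g_H'(z,n)\ne0$. All exits belong to $T_{H,r}$.

For a set of states $Q$, let $\mathcal L(Q)$ be the union of the compatible segments with both ends in $Q$. Let $\mathcal E(Q)$ be the set of states $z$ which have an exit $z_0$ such that $z+s(z-z_0)\in Q$ for some $s>0$. If $Q$ is open, so are both of these sets; for thick exits this follows from the implicit function theorem. Put

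$$W_0=O,\qquad W_{j+1}=\mathcal L\big(W_j\cup\mathcal E(W_j)\big),\qquad W^H=\bigcup_jW_j.$$

Then $W^H$ is open and is stable under $\mathcal L$ and $\mathcal E$. It is bounded, since it lies in the convex hull of $O\cup T_{H,r}$.

**Fact A3.1:** If $\bar O\subset W^H$, then $W^H$ laminates to $T_{H,r}$.

*Proof:* Let $\Phi=\lim F_j$. Suppose that $z_0$ is an exit for $z$ and that $z'=z+s(z-z_0)\in W_j$. Along $\Lambda_n$, the functions $\pi_{h,n}$ and $g_h$ are constant and $g_h'$ is affine. Hence $z_0$ is an exit for all points of the open segment $(z_0,z')$, with at most one exception. It follows that $(z_0,z']\subset W^H$. On this segment $\Phi$ is convex, and $0\le\Phi\le F_0$ tends to 0 at $z_0$. Thus

$$\Phi(z)\le\Phi(z')/(1+s). \tag{A3.3}$$

Let $\bar\Phi$ be the maximum of the u.s.c. function $\Phi$ on $\bar O$, and let $\Sigma\subset\bar O$ be the compact set on which it is attained. By (A3.3), convexity and induction on $j$, we have $\Phi\le\bar\Phi$ on $W^H$. If $\bar\Phi>0$, the same induction shows that every point of $W^H$ at which $\Phi=\bar\Phi$ lies in the convex hull of $\Sigma$.

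Now take a point of $\Sigma$ of largest Euclidean norm. It is the midpoint of a nondegenerate compatible segment in the open set $W^H$, and $\Phi=\bar\Phi$ on that segment. One end of the segment has larger norm, and so is not in the convex hull of $\Sigma$. Hence $\bar\Phi=0$. □

Call a state *reducible* if some neighborhood of it lies in $W^H$ for all large $H$. Equivalently, $z$ is reducible if $z_k\to z$ and $H_k\to\infty$ imply that $z_k\in W^{H_k}$ for large $k$. The set $\mathcal R$ of reducible states is open, contains $O$, and is stable under $\mathcal L$. Moreover, if $z_0$ is a thin exit for $z$ and $z+s(z-z_0)\in\mathcal R$ for some $s>0$, then $z\in\mathcal R$.

Since $\bar O$ is compact, it remains to prove that *every state over $\bar\Pi$ is reducible*.

The first step introduces the ribs. When the curvature has rank one, two families of ribs, laid almost along the straight direction, are fully stressed in torsion. Their large moments nearly cancel, and the remainder can be prescribed.

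**Fact A3.2:** Let $K$ have rank one. Let $z=(K,M,m)$ and $z^*=(K,M^*,m^*)\in\mathcal R$ satisfy $E(z)=E(z^*)$ and $m>m^*$. Then there is a number $d$ such that, whenever $z_k\to z$, $H_k\to\infty$ and $H_k^2\det K_k\to d$, we have $z_k\in W^{H_k}$ for large $k$.

*Proof:* Choose axes so that $K=\kappa\,e_1\otimes e_1$, and write $H$ for $H_k$. Put

$$\mu=m-m^*,\qquad\tau=(2-2\nu)^{-1/2},\qquad\varrho=\operatorname{tr}(M-M^*)/\mu,$$

and define $d$ by $(1-\nu^2)(d+\tau^2)=\kappa\varrho$. Call a sequence of states $\tilde z$ *flat* if

$$\tilde K\to K,\qquad H^2\det\tilde K\to d,\qquad\tilde M=O(H),\qquad\tilde M_{11}=o(H).$$

The given sequence $z_k$ is flat.

Let $\tilde z$ be flat. Let $n$ make an angle $\varphi=O(1/H)$ with the eigenvector of $\tilde K$ which tends to $e_1$. Then

$$\tilde K_{tt}=O(H^{-2}),\qquad\tilde K_{tn}=-\kappa\varphi(1+o(1)),\qquad g_H(\tilde z,n)=2(1-\nu)\tilde K_{tn}^2+O(H^{-4}).$$

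By the intermediate value theorem, for either sign there is such an angle with $g_H=H^{-2}$ and $H\tilde K_{tn}\to\pm\tau$. By (A3.2), $g_H'=-4(1-\nu)\kappa\tilde K_{tn}(1+o(1))\ne0$ there. We thus obtain two thick exits $z_\pm=(K_\pm,M_\pm,H)$, with $E(z_\pm)=1$.

Since $\tilde K_{nn}\tilde K_{tt}=\det\tilde K+\tilde K_{tn}^2$, we have $(1-\nu^2)H^2\tilde K_{tt}\to\varrho$. In the frame $(n,t)$, the components of $M_\pm$ are

$$(M_\pm)_{nn}=\tilde M_{nn}=o(H),\qquad(M_\pm)_{tn}=(1-\nu)H^3\tilde K_{tn},$$

$$(M_\pm)_{tt}=(1-\nu^2)H^3\tilde K_{tt}+\nu\tilde M_{nn}.$$

Consequently,

$$H^{-2}M_\pm\to\pm2(1-\nu)\tau\,e_1\odot e_2,\qquad H^{-1}\operatorname{tr}M_\pm\to\varrho. \tag{A3.4}$$

If $s=O(1/H)$, the sequence $\tilde z+s(\tilde z-z_\pm)$ is again flat. Indeed, the curvature changes by $O(1/H)\,n\otimes n$, so its determinant changes by $O(H^{-3})$, and the moment is controlled by (A3.4).

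Now let $z_+$ be the exit with the plus sign for $z_k$, and put

$$z'=z_k+s_+(z_k-z_+),\qquad s_+=\mu/(2H).$$

Let $z_-$ be the exit with the minus sign for $z'$, and put $z''=z'+s_-(z'-z_-)$, where $s_-$ is chosen so that $M''_{12}=M^*_{12}$. By (A3.4),

$$M'_{12}/H\to-(1-\nu)\tau\mu/2,\qquad(M'-M_-)_{12}/H^2\to(1-\nu)\tau.$$

Hence $Hs_-\to\mu/2$. Up to terms $o(1)$, each of the two steps leaves the curvature and $E$ unchanged, lowers the thickness by $\mu/2$, and lowers the trace of the moment by $\varrho\mu/2$. Therefore

$$K''\to K,\qquad m''\to m^*,\qquad\operatorname{tr}M''\to\operatorname{tr}M^*,\qquad M'':K''\to M^*:K.$$

The three linear functionals $N\mapsto N_{12}$, $N\mapsto\operatorname{tr}N$ and $N\mapsto N:K''$ converge to independent ones. So $M''\to M^*$, and $z''\to z^*$. For large $k$ we conclude in turn that $z''$, $z'$ and $z_k$ belong to $W^H$. □

If $K_{tt}\ne0$, let $K^n\triangleq(Kt\otimes Kt)/K_{tt}$. This matrix has rank one and differs from $K$ by a multiple of $n\otimes n$.

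**Fact A3.3:** Let $z'=(K,M,m)\in\mathcal R$ and $K_{tt}\ne0$, and suppose that some $z^*\in\mathcal R$ has curvature $K^n$. If $N_{nn}=0$ and $N:K>0$, then $z=z'+(0,N,N:K)\in\mathcal R$.

*Proof:* For $\beta>0$ let $z^1=(K^n,\,M+N+N/\beta,\,m^1)$, with $m^1$ chosen so that $E(z^1)=E(z^*)$. Since $N:K^n=N:K$, we have $m^1=N:K/\beta+O(1)$ as $\beta\to0$. Hence $z^2\triangleq z-\beta(z^1-z)$ tends to $z'$. Fix $\beta$ so small that $z^2\in\mathcal R$ and $m^1>m^*$. Let $d$ be given by Fact A3.2 for the pair $z^1,z^*$.

Let $z_k\to z$ and $H_k\to\infty$. Adding $\delta\,n\otimes n$ to a matrix changes its determinant by $\delta$ times its $tt$ component. We can therefore choose $\delta_k\to0$ so that the curvature of

$$z_k^1=z_k+(z^1-z)+(\delta_k\,n\otimes n,0,0)$$

has determinant $d/H_k^2$. Then $z_k^1\in W^{H_k}$ for large $k$. The same is true of $z_k^2=z_k-\beta(z_k^1-z_k)$, which tends to $z^2$. Finally, $z_k$ lies on the compatible segment $[z_k^1,z_k^2]$. □

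**Fact A3.4:** Let $\|K\|>b$ and $\bar q=\max\{q(K),a\}$. Suppose that every rank one matrix $K'$ with $\|K'\|>b$ and $q(K')\le\bar q$ is the curvature of a reducible state. If one state over $(K,E,m')$ is reducible, then so is every state over $(K,E,m)$, for all $m\ge m'$.

*Proof:* We claim that, for an open set of directions $n$, we have $K_{tt}\ne0$, $\|K^n\|>b$ and $q(K^n)\le\bar q$. If $K$ has rank one, this is clear, since then $K^n=K$.

Otherwise let $|k_1|\ge|k_2|>0$ be the moduli of the eigenvalues of $K$. Since $|\nu|<1/2$,

$$q(K)-k_2^2=k_1^2+2\nu k_1k_2>0.$$

The continuous function $|K_{tt}|/|Kt|^2$ of $n$ takes all values in $[1/|k_1|,1/|k_2|]$, and this interval meets $(\bar q^{-1/2},1/b)$. Where it is nonzero, the function equals $\|K^n\|^{-1}=q(K^n)^{-1/2}$. The claim follows.

For three distinct directions, the matrices $n\otimes n$ form a basis of $\mathbb S$. So there are two directions $n,n'$ in our open set for which $K$, $n\otimes n$ and $n'\otimes n'$ are independent. Every $N$ with $N:K>0$ is then a sum $N^1+N^2$ with

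$$N^1_{nn}=N^2_{n'n'}=0,\qquad N^1:K=N^2:K=\tfrac12N:K.$$

Since $\mathcal R$ is open, we may assume that $m'<m$. Any state over $(K,E,m)$ then differs from the given reducible state by $(0,N,N:K)$, with $N:K=m-m'>0$. Now apply Fact A3.3 twice. □

We complete the proof in three steps. Note that if $(K,E,m)$ belongs to $\Pi$ (or to $\bar\Pi$), then so does $(K',E,m)$ whenever $q(K')\le\max\{q(K),a\}$.

*Step 1: States over $\Pi$ with $\|K\|>b$.* Let $m'=\min\{m,2\}$. The state over $(K,E,m')$ with moment $(E+m'-1)K/|K|^2$ lies in $O$, because this moment has norm less than $2/b<C$. The same holds for the matrices $K'$ of Fact A3.4. So all the states in question are reducible.

*Step 2: States over $\bar\Pi$ with $\|K\|>b$.* Choose $n$ with $(DK)_{nn}\ne0$ and $Kt\ne0$. For $K_0=K+\alpha\,n\otimes n$,

$$q(K_0)=q(K)+2\alpha(DK)_{nn}+\alpha^2.$$

There is an $\alpha$, of the same sign as $(DK)_{nn}$, for which $q(K_0)=E$. It satisfies $\alpha^2<E-q(K)$. Perturb it so that this inequality persists, $q(K_0)<r$, and

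$$q(K_0)>E\ \text{ if }E>\tfrac12,\qquad q(K_0)<E\ \text{ if }E\le\tfrac12.$$

Since $Kt\ne0$, there is a state $z$ over $(K,E,m)$ with $M_{nn}=(DK_0)_{nn}$. Then $z_0=(K_0,DK_0,1)$ is a thin exit for $z$. The state $z+s(z-z_0)$ lies over a triple $(K^s,E^s,m^s)$ with

$$m^s-1=(1+s)(m-1),\qquad E^s=E+s\,(E-q(K_0)),$$

$$E^s-q(K^s)=E-q(K)+s\,(E-q(K)-\alpha^2)-s^2\alpha^2.$$

For small $s>0$ this triple lies in $\Pi$, and $\|K^s\|>b$. By Step 1, $z\in\mathcal R$. Thus there is a reducible state over each triple of $\bar\Pi$ with $\|K\|>b$. By Fact A3.4, all states over these triples are reducible.

*Step 3: States $z$ over $\bar\Pi$ with $\|K\|\le b$.* Here $K\ne0$, because $M:K=E+m-1>0$. Choose $n$ with $Kt\ne0$, and $N$ with $N_{nn}=0$ and $N:K=-M_{nn}$. The states $z\pm3b\,(n\otimes n,N,0)$ have the same $E$ and $m$ as $z$. Their curvatures have operator norm between $2b$ and $4b$, and hence $q\le48b^2<a$. They are reducible by Step 2, and therefore so is $z$.

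Proposition 4.2 now follows from Fact A3.1, with $W=W^H$. □

### A4. Proof of Proposition 4.3

Let $\mathcal X_0$ be the set of smooth balanced triples $u=(y,M,m)$ with

$$z_u(\bar\Omega)\subset W,\qquad f(m)=f(m^0),\qquad\|y-y^0\|_\infty<1.$$

This set is bounded. Let $\mathcal X$ be its weak closure. The elements of $\mathcal X$ are balanced and have weight $f(m^0)$.

**Fact A4.1:** Let $u\in\mathcal X_0$, $j\ge0$ and $\epsilon>0$. Then every weak neighborhood of $u$ contains a $u'\in\mathcal X_0$ with $\int F_j(z_{u'})<\int F_{j+1}(z_u)+\epsilon$.

*Proof:* Since $F_{j+1}(z_u)$ is bounded and u.s.c., there is a continuous function $G>F_{j+1}(z_u)$ with $\int G<\int F_{j+1}(z_u)+\epsilon/2$. At each point of $\Omega$ there exist $\beta\in(0,1)$ and $\zeta=(\alpha\,n\otimes n,\ \mathbf b\odot t,\ \mu)\in\Lambda_n$ such that $z_u+[-\beta,1-\beta]\zeta\subset W$ and

$$\beta F_j\big(z_u+(1-\beta)\zeta\big)+(1-\beta)F_j\big(z_u-\beta\zeta\big)<G. \tag{A4.1}$$

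Both properties persist near that point, with the same $\beta$ and $\zeta$. By Vitali's theorem, finitely many disjoint closed discs of this kind cover $\Omega$ up to a set of arbitrarily small measure.

For each disc, take a smooth cutoff $\chi$ supported in it, with values in $[0,1]$ and equal to 1 on most of it. Take also a smooth 1-periodic $\sigma$ of mean zero with values in $[-\beta,1-\beta]$. We choose it equal to $1-\beta$ and to $-\beta$ on fractions of the period close to $\beta$ and to $1-\beta$, respectively. Let $\sigma_2'=\sigma_1$ and $\sigma_1'=\sigma$, with $\sigma_1,\sigma_2$ periodic. Summing over the discs, put

$$y_k=y+\sum k^{-2}\alpha\chi\sqrt\gamma\,\sigma_2(kx\cdot n),\qquad m_k=m+\sum\mu\,\partial_n\big(k^{-1}\chi\,\sigma_1(kx\cdot n)\big),$$

$$M_k=M+\sum N_k+p_kI.$$

Here $N_k$ is given by Proposition 3.1b) for the field $\chi\sqrt\gamma\,\mathbf b$, and $p_k$ is the Newtonian potential with $\Delta p_k=\bar\lambda(m_ky_k-my)$. The right side of this equation is smooth, is compactly supported in $\Omega$, and tends to zero weak* in $L^\infty$. Hence $p_k\to0$ uniformly on $\bar\Omega$.

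The triples $u_k=(y_k,M_k,m_k)$ are smooth and balanced, have the same weight as $u$, and converge weakly to $u$. Moreover, uniformly on $\bar\Omega$,

$$z_{u_k}=z_u+\sum\chi\,\sigma(kx\cdot n)\,\zeta+o(1).$$

The leading part stays in a compact subset of $W$, so $u_k\in\mathcal X_0$ for large $k$. Since $F_j$ is bounded and u.s.c., (A4.1) gives $\limsup\int F_j(z_{u_k})\le\int G+\epsilon/4$, provided that the exceptional sets above were chosen small enough. □

Let $J(u)=\int\operatorname{dist}(z_u,T_{H,r})$. This functional is norm continuous on $\mathcal X$. For $u\in\mathcal X_0$, dominated convergence gives $\int F_j(z_u)\to0$. Choosing $j$ large and applying Fact A4.1 $j$ times, we see that the set $\{u\in\mathcal X_0\mid J(u)<\epsilon\}$ is weakly dense in $\mathcal X$ for every $\epsilon>0$. By Proposition 3.2, $J=0$ on a residual subset of $\mathcal X$.

This subset does not meet $\mathcal X_0$, since a continuous function with values 1 and $H$ cannot have weight $f(m^0)$. Both sets are dense, so $\mathcal X$ has no isolated points. A residual subset therefore meets each nonempty open subset of $\mathcal X$ in an uncountable set. □

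### A5. Proofs of Theorems 4.1, 4.2 and 4.3

We abbreviate $q(\nabla^2y)$ to $q$.

**Proof of Theorem 4.1:**

a) Let $h\in\mathcal S$. By (2.6), $q\le\gamma$ and

$$h^3q-q-(h-1)\gamma=(1-h^{-2})\gamma\quad\text{a.e.}$$

The right side is nonnegative, and is positive on a set of positive measure. Since $\int h^3q=\bar\lambda\int hy^2$, we obtain (4.1) with $m=h$.

b) Take $c$ and $(y,M,m)$ from Proposition 4.1. The triples $u^s=(y,sM,sm)$ are balanced. For a small $\eta\in(0,1)$ and $|s-1|\le\eta$, their states lie in one compact set $Z\subset U$. Take $r$ and $H^*$ from Proposition 4.2, with $H^*>2\max m$. For $H\ge H^*$, Proposition 4.3 applies to each $u^s$.

We claim that, for all triples $(\tilde y,\tilde M,h)$ so obtained in a sufficiently small weak neighborhood of $u^s$, the eigenvalue $\bar\lambda$ is the lowest one of $h$ and is simple.

Suppose not. Then there are such triples $(y_k,M_k,h_k)\rightharpoonup u^s$, and eigenfunctions $v_k$ of $h_k$ with eigenvalues at most $\bar\lambda$, such that $\int h_kv_ky_k=0$ and $\int h_kv_k^2=s$. We have

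$$\int q(\nabla^2v_k)\le\int h_k^3q(\nabla^2v_k)\le s\bar\lambda\le2\bar\lambda.$$

So a subsequence converges weakly in $V$, and uniformly, to some $v\in\mathcal V$. Let $\phi\in C_c^\infty(\Omega)$. Since $M_k=h_k^3D\nabla^2y_k$ and $q(\nabla^2v_k-\phi\nabla^2y_k)\ge0$,

$$s\bar\lambda\ge\int\big(2\phi\,M_k:\nabla^2v_k-\phi^2M_k:\nabla^2y_k\big).$$

By Proposition 3.1c), the right side tends to $s\int(2\phi\,M:\nabla^2v-\phi^2M:\nabla^2y)$. The supremum of this integral over $\phi$ is the left side of (4.4). This is a contradiction, and the claim is proved.

By Proposition 2.1, these designs $h$ are locked at height $H$. Each of them arises from at most two triples, because (2.6) fixes the eigenfunction up to sign once $c$ is given. So there are uncountably many of them. Since $1\le h\le H$, weak closeness in $L^2$ gives weak* closeness in $L^\infty$.

c) Let $m\in\mathcal A$. Mollify $m-1$, add a small positive constant, and rescale. This gives uniformly bounded smooth functions $m_k>1$ with $f(m_k)=f(m)$ and $m_k\to m$ in $L^1$. By (4.1), $m_k\in\mathcal A$ for large $k$. All the assertions now follow from a) and b). □

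**Proof of Theorem 4.2:**

a) By Assumption 2.1, there is a $y\in C_c^\infty(\Omega)$ with $\int q<\bar\lambda\int y^2$. Put $c=3\max q$. Then (4.1) holds whenever

$$\|\gamma\|_\infty\int(m-1)<\int(\bar\lambda y^2-q).$$

Now use Theorem 4.1c).

b) Center the disc at the origin and put $\kappa=k_0/R$. Let $y$ be its fundamental mode, extended by zero. In the disc,

$$y=J_0+\beta I_0,\qquad\beta=-J_0(k_0)/I_0(k_0)>0,$$

where the Bessel functions are evaluated at $\kappa|x|$. The sum and the difference of the eigenvalues of $\nabla^2y$ are $\kappa^2(\beta I_0-J_0)$ and $\kappa^2(J_2+\beta I_2)$. Hence

$$\kappa^{-4}q=\tfrac{1+\nu}2(\beta I_0-J_0)^2+\tfrac{1-\nu}2(J_2+\beta I_2)^2. \tag{A5.1}$$

On $[0,k_0]$ we have $J_0>-0.321$ and $0\le J_2<0.487$; see [A1]. Consequently $0\le\beta I_2\le\beta I_0<0.321$.

The second square in (A5.1) is thus less than $0.808^2<2/3$. The first is at most $y^2$ where $J_0\ge0$, and less than $0.642^2<2/3$ elsewhere. Let $Y=\max|y|\ge y(0)>1$. Both squares are at most $(2Y^2+y^2)/3$. Since $\bar\lambda>\kappa^4$, it follows that $q\le\gamma$ for $c=2\kappa^4Y^2$.

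The second inequality in (4.1) can be written as

$$\int(m-1)(\gamma-\bar\lambda y^2)<\int(\bar\lambda y^2-q).$$

Its right side equals $(\bar\lambda-\kappa^4)\int y^2>0$. Also, $\gamma-\bar\lambda y^2=\frac23(\kappa^4Y^2-\bar\lambda y^2)$ is negative near a point where $|y|=Y$. So every $m\in L_+^\infty$, $m\not\equiv1$, with $m-1$ supported near that point belongs to $\mathcal A$, whatever its weight. Theorem 4.1c) completes the proof.

c) Fix a nonzero $y\in C_c^\infty(\Omega)$ and put $c=3\max q$. Then $q\le\gamma$, and

$$\int[q+(m-1)\gamma]\le f(m)\max q+\tfrac13\bar\lambda\int my^2.$$

This is less than $\bar\lambda\int my^2$ for large $\bar\lambda$. So $m\in\mathcal A$, and Theorem 4.1c) applies. □

**Proof of Theorem 4.3:** Normalize the eigenfunction by $\int hy^2=1$ and write $\xi=\xi_h^y$.

a) We have $\xi=c$ on $\{h=H\}$ and $\xi\le rc$ on $\{h=1\}$. Let $h'=h+g$ be feasible for $P_H$, with $\|g\|_\infty\le\delta\le1$. Then $g\le0$ on the first of these sets and $g\ge0$ on the second. Hence

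$$\int\xi g\le\tfrac12(1+r)c\int g-\tfrac12(1-r)c\int|g|.$$

Using $y$ as a test function for $\lambda^1(h')$, and recalling that $h^2q\le\gamma$, we obtain

$$0\le\int(h'^3q-\bar\lambda h'y^2)=\int\xi g+\int(3hg^2+g^3)q\le\int\xi g+4\delta\|\gamma\|_\infty\int|g|.$$

If $16\delta\|\gamma\|_\infty\le(1-r)c$, the assertion follows with $\kappa=(1-r)/(2+2r)$.

b) By the proof of Theorem 4.1c), each $w\in I$ is the weight of a smooth $m\in\mathcal A$ with $m>1$. Theorem 4.1b) gives one $H^*$ for all weights in a neighborhood of $w$. Cover $I$ by finitely many such neighborhoods and apply a).

c) Take $h\in\mathcal S$ with $f(h)=w$. By mollification we get uniformly bounded smooth $h_i\ge1$ with $h_i\to h$ a.e. Testing with $y$ gives $\limsup\lambda^1(h_i)\le\bar\lambda$.

Let $y_i$ be normalized first eigenfunctions of $h_i$, and let $\tilde y$ be a weak limit point of them in $V$. Along a subsequence, $h_i^{3/2}\nabla^2y_i\rightharpoonup h^{3/2}\nabla^2\tilde y$ and $\int h\tilde y^2=1$, so

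$$\bar\lambda\le\int h^3q(\nabla^2\tilde y)\le\liminf\lambda^1(h_i).$$

Thus $\lambda^1(h_i)\to\bar\lambda$, $\tilde y=\pm y$, and the convergence is strong. It follows that $\xi_i\triangleq\xi_{h_i}^{y_i}\to\xi$ in $L^1$. Since $\lambda^1(sh_i)=s^2\lambda^1(h_i)$, we can make the $h_i$ feasible by multiplying them by constants $s_i\ge1$ which tend to 1. This does not affect the limits just found.

For $g\in F(h_i)$ we have $|g|\le1$ and $g\ge1-h_i$. Hence, by (2.6),

$$\int(\xi_i-c)g\le\|\xi_i-\xi\|_{L^1}+\int(c-\xi)(h_i-1)\triangleq\epsilon_i\to0.$$

Therefore

$$\max\Big\{\int g,\ -\int\xi_ig\Big\}\ge\frac{c\int g-\int\xi_ig}{1+c}\ge-\frac{\epsilon_i}{1+c}$$

for all $g\in F(h_i)$, and $\theta(h_i)\to0$. □
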